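# Approximate Parallel Nucleus Decomposition Without Storing Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the memory needed for $(r,s)$ nucleus decomposition, which generalizes the $k$-core and $k$-truss decompositions. Existing algorithms keep a counter for every $r$-clique, and this table can be polynomially larger than the graph. We show that approximate core numbers can be computed without it.

For fixed $r<s$ and $\delta>0$, our randomized algorithm outputs a constant-factor approximation of the core number of every $r$-clique, with high probability. The factor depends on $r$, $s$, and $\delta$. On a graph with $n$ vertices, $m$ edges, and arboricity $\alpha$, the algorithm takes $O(m\alpha^{s-2}n^{\delta})$ expected work and $O(n^\delta)$ expected span. It reads an $O(m)$-word representation of the graph, streams its output, and uses only $O(\log^2 n)$ further words per processor. With the same memory and polynomial work, it achieves the factor $\binom sr+\epsilon$ for any fixed $\epsilon>0$.

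We also prove unconditionally that a polynomial overhead is necessary when the input is read-only and the working memory is $m^{1-\Omega(1)}$ bits. For $s\ge r+2$ and large constant $\gamma$, the optimal work of a $\gamma$-approximation in polylogarithmic working memory, on graphs of bounded arboricity, is $m^{1+\Theta(1/\log\gamma)}$.

## 1 Introduction

Dense regions of a graph are commonly found by peeling, which repeatedly removes the least connected element. The $(r,s)$ nucleus decomposition of Sariyüce et al. [19] applies this idea to cliques. It peels $r$-cliques according to the number of $s$-cliques that contain them, and assigns a core number to each $r$-clique.

Three resources limit the computation of this decomposition. The first is work. Shi, Dhulipala, and Shun [21] compute exact core numbers in essentially $O(m\alpha^{s-2})$ work, the bound for listing all $s$-cliques. The second is span. The same authors later obtained a $(\binom sr+\epsilon)$-approximation with this work and polylogarithmic span [22].

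The third is memory. Both algorithms store a counter for each $r$-clique, which on a dense graph takes $\Theta(n^r)$ words for an input of $\Theta(n^2)$ words. The multi-level hash table of [21] shortens the keys but retains one entry per $r$-clique. With 240 GiB, that implementation runs out of memory for $(r,s)=(4,5)$ on a graph with 35 million edges. One can drop the table and recompute the $O(\log n)$ rounds of approximate peeling recursively, but this takes $n^{O(\log n)}$ time. To our knowledge, no constant-factor approximation of all core numbers in polynomial time and polylogarithmic working memory was known, even for $k$-cores.

In this paper, we remove the table at almost no cost in the exponent of the work. We replace peeling by a recursive random test that remembers nothing between calls. The key to its efficiency is a cancellation. An $r$-clique with few surviving $s$-cliques is expensive to examine, because a survivor is hard to find. Our test examines it at a rate proportional to its number of survivors, and the product of rate and cost is bounded.

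Our contributions, for fixed $r<s$, are as follows:

- A randomized parallel $\gamma$-approximation of all core numbers, for any constant $\gamma>\binom sr$, using $O(\log^2 n)$ words per processor beyond the read-only graph. Its expected work is $m\alpha^{s-2}n^{O(1/\log\gamma)}$ and its expected span is $n^{O(\log\log\gamma/\log\gamma)}$, with hidden constants that grow as $\gamma$ approaches $\binom sr$. If only core numbers of at least $n^\delta$ are wanted, a constant factor needs just $\tilde O(m\alpha^{s-2})$ work (Theorem 1).
- An algorithm for the exact core numbers that are at least $k$, which stores only the $r$-cliques with core number at least $k/\gamma$ (Corollary 1).
- An unconditional time–space tradeoff for randomized constant-factor approximation with read-only input and sublinear working memory. For $s\ge r+2$ and $m^{1-\Omega(1)}$ bits of memory, it matches the exponent $O(1/\log\gamma)$ above up to a constant factor (Theorem 2).

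Our results are theoretical. The approximation factor needed for a small overhead is large, and we report no experiments. As in [21], we compute core numbers and not the hierarchy of connected nuclei.

## 2 Related Work

The sequential algorithm of [19], the local update algorithms of [18], and the parallel algorithms of [21, 22] all keep a value for each $r$-clique. For trusses this amounts to $O(m)$ words [8]. Streaming algorithms for approximate $k$-cores use $\tilde O(n)$ space [13], and massively parallel algorithms divide the graph among small machines [16]. Lower bounds are known for the number of streaming passes [4] and for the worst-case cost of a single local orientation query [17]. These do not bound the total work of an algorithm with random access to the graph.

The closest algorithmic work simulates peeling by recursive sampling. Kapralov, Khanna, and Sudan [14], and then Kapralov, Mitrović, Norouzi-Fard, and Tardos [15], estimate the size of a maximum matching in $O(\log^2 n)$ bits. We take from them the structure of nested tests with early stopping. Eden, Mossel, and Ron [11] approximate the arboricity within $O(\log^2 n)$ in sublinear time, and Dai, Ghaffari, and Portmann [10] improve this to a constant by interleaving many recursions. The arboricity algorithms estimate one number, and it suffices for them to notice that some part of the graph survives. We must terminate with a correct answer for every clique, including all that survive.

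Bounding the cost of a recursion on average over its starting points is an idea of Yoshida, Yamamoto, and Ito [23]. The geometric decay of approximate peeling goes back to Anderson and Mayr [1]; see also [5]. Our lower bound uses the method of Borodin and Cook [7]. It also adapts two tools from work on integrality gaps and metric embeddings: the local sparsity of random graphs, and the covering of locally sparse graphs by random forests [2, 3].

## 3 Preliminaries

**Graph Notation and Definitions.** The graph $G$ is simple and undirected, with $n$ vertices, $m=\Omega(n)$ edges, and arboricity $\alpha$. The integers $1\le r<s$ are constants, and $h=\binom sr$. The letter $R$ denotes an $r$-clique and $S$ an $s$-clique. Logarithms are base 2, and $\tilde O$ hides polylogarithmic factors in $n$.

A family of $r$-cliques is **$k$-supported** if each member lies in at least $k$ $s$-cliques whose $r$-subsets all belong to the family. The **core number** $\kappa(R)$ is the largest $k$ such that $R$ belongs to a $k$-supported family. This is the value computed by peeling in [19, 21]. The family $\{R:\kappa(R)\ge k\}$ is itself $k$-supported. A **$\gamma$-approximation** is a value $\hat\kappa(R)$ with $\kappa(R)\le\hat\kappa(R)\le\gamma\kappa(R)$.

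**Graph Storage.** The graph is given by read-only sorted adjacency arrays, so an adjacency test takes $O(\log n)$ work. When $s\ge r+2$, we also use the out-neighbor arrays of an acyclic orientation with maximum out-degree $\Delta=O(\alpha)$. These occupy $O(m)$ words and can be built once in $\tilde O(m)$ work and polylogarithmic span [20]. We regard them as part of the input. No preprocessing is needed when $s=r+1$.

**Model of Computation.** We use the work-span model with binary forking and $\Theta(\log n)$-bit words. Drawing a uniform integer from a polynomial range takes one step. Pairs $(R,\hat\kappa(R))$ are written to a write-only stream. **Working memory** means all other writable memory. A fork-join computation with work $W$, span $T_\infty$, and sequential stack space $S_1$ runs under work stealing on $P$ processors in expected time $W/P+O(T_\infty)$ and space at most $PS_1$ [6]. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$.

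**Clique Enumeration.** We use the following lemma, which is also the basis of the work bound in [21].

**Lemma 1** (Eden, Ron, and Seshadhri [12]; Chiba and Nishizeki [9] for $j=2$). *For constant $j\ge1$, the sum of $\min_{v\in C}\deg(v)$ over all $j$-cliques $C$ is $O(m\alpha^{j-1})$.*

We can list the $r$-cliques by extending each $j$-clique, for $j<r$, with those neighbors of its minimum-degree vertex that are adjacent to the whole clique and have a larger identifier than all of its vertices. By Lemma 1, these nested loops take $\tilde O(n+m\alpha^{r-2})$ work and polylogarithmic span. They need no table.

## 4 $(r,s)$ Nucleus Decomposition

Section 4.1 shows how to sample the $s$-cliques around an $r$-clique. Section 4.2 presents and analyzes the algorithm. Throughout, $\epsilon>0$ is fixed and $(1+\epsilon)h\le\gamma\le n$. Hidden constants depend only on $r$, $s$, and $\epsilon$.

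### 4.1 $s$-Clique Sampling

Let $u$ be a minimum-degree vertex of $R$, with ties broken by identifier. A **slot** of $R$ is a tuple $(j_1,\dots,j_{s-r})\in[\deg(u)]\times[\Delta]^{s-r-1}$. To read it, let $x_1$ be the $j_1$-th neighbor of $u$, and let $x_a$ be the $j_a$-th out-neighbor of $x_{a-1}$ for $a\ge2$. If these vertices exist and form an $s$-clique with $R$, the slot **names** that clique. Otherwise the slot is empty. Reading a slot takes $O(\log n)$ work and $O(1)$ words.

The orientation is acyclic, so every $s$-clique containing $R$ is named by exactly one slot of $R$. Let $c(R)=\deg(u)\Delta^{s-r-1}$ be the number of slots. By Lemma 1,
$$M:=\sum_R c(R)=O(m\alpha^{s-2}).$$
The number of $s$-cliques is at most $M$, and $M\le n^s$.

### 4.2 $(r,s)$ Nucleus Decomposition Algorithm

Choose a rational $\eta\in(0,1/2]$ with $(1-\eta)^{-4}\le\sqrt{1+\epsilon}$, and set
$$b=\lceil 2\eta^{-2}\ln(2h/\eta)\rceil,\qquad \lambda=\frac{b}{(1-\eta)^2},\qquad L=\left\lceil\frac{2\log(64n^s)}{\log(\gamma/h)}\right\rceil.$$
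Then $b$ and $\lambda$ are constants, and $L=O(\log n/\log\gamma)$.

Algorithm 1 tests a threshold $K\ge1$. ALIVE$(S,i)$ plays the role of "$S$ survives $i$ rounds of peeling." SUPPORT$(R,i)$ plays the role of "about $K$ or more survivors contain $R$." Every call uses fresh randomness, even if the same call was made before.

```
Algorithm 1: Testing a threshold K

procedure ALIVE(S, i)
    if i = 0 then return true
    call ALIVE(S, i-1) twice                       // the guard
    if both calls returned false then return false
    call SUPPORT(R, i-1) for each r-clique R in S
    return true iff all h of these calls returned true

procedure SUPPORT(R, i)
    if c(R) < K then return false
    t(R) <- ceil(λ c(R) / K)
    for j = 0, 1, 2, ... until t(R) trials have been made do
        parfor the next 2^j trials (at most t(R) in all) do
            draw a uniformly random slot of R
            the trial succeeds if the slot names some S
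                and ALIVE(S, i) returns true
        if at least b trials have succeeded then return true
    return false
```

**Example.** Let $(r,s)=(1,2)$ and $K\ge2$, and attach many leaves to one vertex $v$ of a $(K+1)$-clique. The call SUPPORT$(v,0)$ is cheap, since every trial succeeds. For $i\ge1$, SUPPORT$(v,i)$ needs about $n/K$ trials to find the clique edges. If every pendant edge made this call, there would be about $n^2/K$ trials. However, pendant edges fail at level 1, and from then on the guard stops them. Only the $K$ clique edges call SUPPORT$(v,i)$, and they make $O(n)$ trials at $v$ in total.

The guard makes two calls for the sake of accuracy. With one call, errors would accumulate over the $L$ levels. With two, the inherited error is squared at each level.

**Our Algorithm.** The algorithm takes an integer cutoff $k_0\ge1$. Its thresholds are the numbers $K=k_0(1+\eta)^j\le n^s$ for $j\ge0$. In parallel over all $R$ and $K$, it runs SUPPORT$(R,L)$ independently $\Theta(\log n)$ times, and **accepts** $K$ for $R$ if most runs return true. It outputs $\hat\kappa(R)=(1+\eta)K^*$, where $K^*$ is the largest accepted threshold. If none is accepted, it outputs $k_0-1$.

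For the analysis, fix $K$. Let $p_i(S)$ and $q_i(R)$ be the probabilities that ALIVE$(S,i)$ and SUPPORT$(R,i)$ return true, and let
$$d_i(R)=\sum_{S\supset R}p_i(S).$$
A trial succeeds with probability $d_i(R)/c(R)$. If $c(R)\ge K$, then $q_i(R)$ is the probability that at least $b$ of $t(R)$ independent trials succeed, and
$$\frac{\lambda}{K}\le\frac{t(R)}{c(R)}\le\frac{\lambda+1}{K}.\tag{1}$$
By independence,
$$p_{i+1}(S)=\bigl(1-(1-p_i(S))^2\bigr)\prod_{R\subset S}q_i(R).\tag{2}$$
In particular, ALIVE$(S,i+1)$ passes its guard with probability at most $2p_i(S)$.

The first two lemmas establish correctness.

**Lemma 2.** *If $\kappa(R)\ge K$, then $q_L(R)\ge7/8$.*

*Proof.* Call $S$ *strong* if all of its $r$-cliques have core number at least $K$. We show by induction on $i$ that $p_i(S)\ge1-\eta$ for every strong $S$. This holds for $i=0$.

Suppose it holds for $i$, and let $\kappa(R)\ge K$. Then $R$ lies in at least $K$ strong cliques, so $c(R)\ge K$ and $d_i(R)\ge(1-\eta)K$. By (1), the expected number of successes in $t(R)$ trials is at least $\lambda(1-\eta)=b/(1-\eta)$. The Chernoff bound gives
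$$q_i(R)\ge1-e^{-\eta^2b/2}\ge1-\frac{\eta}{2h}\ge\frac78.$$
By (2), every strong $S$ has $p_{i+1}(S)\ge(1-\eta^2)(1-\eta/2)\ge1-\eta$. This completes the induction, and the displayed bound for $i=L$ is the claim. ∎

**Lemma 3.** *If $\kappa(R)\le(1+\eta)K/\gamma$, then $q_L(R)\le1/8$.*

*Proof.* Put $k=(1+\eta)K/\gamma$, and call an $r$-clique *low* if its core number is at most $k$. Let $F$ be the set of $s$-cliques that contain a low $r$-clique.

Repeatedly delete an $r$-clique that lies in at most $k$ remaining $s$-cliques, together with those $s$-cliques. This deletes exactly the low $r$-cliques. Assign each $S\in F$ to the $r$-clique with which it was deleted. Every low $r$-clique is assigned at most $k$ members of $F$.

Let $\theta=(1-\eta)^{-3}\le8$. Since $b\ge1/\eta$, we have $(\lambda+1)/b\le(1-\eta)^{-2}+\eta\le\theta$. Markov's inequality and (1) therefore give $q_i(R)\le\theta d_i(R)/K$ for every $R$.

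Define $\Phi_i=\sum_{S\in F}p_i(S)$. By (2), $p_{i+1}(S)\le q_i(R)$ for the $r$-clique $R$ to which $S$ is assigned. All $s$-cliques containing a low $r$-clique belong to $F$. Hence
$$\Phi_{i+1}\le k\sum_{R\text{ low}}q_i(R)\le\frac{\theta k}{K}\sum_{R\text{ low}}d_i(R)\le\frac{\theta hk}{K}\,\Phi_i.$$
The last factor is at most $(1-\eta)^{-4}h/\gamma\le\sqrt{h/\gamma}$. Since $\Phi_0\le n^s$, the choice of $L$ gives $\Phi_L\le1/64$. For low $R$, we conclude that $q_L(R)\le\theta d_L(R)\le8\Phi_L\le1/8$. ∎

We now bound the work. The **cost** of a call is the number of trials and ALIVE calls in its recursion tree. Each unit of cost accounts for $O(\log n)$ work. The overhead of entering SUPPORT is charged to its caller.

**Lemma 4.** *The sum over all $R$ of the expected cost of* SUPPORT$(R,L)$ *is $2^{O(L)}M/K$.*

*Proof.* Let $W_i(S)$ be the expected cost of ALIVE$(S,i)$, and put
$$\Psi_i=\sum_SW_i(S),\qquad U_i(R)=c(R)+\sum_{S\supset R}W_i(S).$$
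One trial of SUPPORT$(R,i)$ has expected cost $U_i(R)/c(R)$, and $\sum_RU_i(R)=M+h\Psi_i$.

In an unbounded sequence of trials, the index $\tau$ of the $b$-th success has expectation $bc(R)/d_i(R)$. Doubling the batches makes at most $2\tau$ trials. Whether a trial is made depends only on earlier batches. So the expected cost of SUPPORT$(R,i)$ is at most
$$\min\left\{\frac{\lambda+1}{K},\ \frac{2b}{d_i(R)}\right\}U_i(R).\tag{3}$$

Now run ALIVE$(S,i+1)$ once for every $S$. Because of the guard, the expected number of direct calls to SUPPORT$(R,i)$ is at most $\sum_{S\supset R}2p_i(S)=2d_i(R)$. If $d_i(R)=0$, there are no such calls. Otherwise $d_i(R)$ cancels against (3), and the calls have expected total cost at most $4bU_i(R)$. Therefore
$$\Psi_{i+1}\le M+2\Psi_i+4b(M+h\Psi_i).$$
Since $\Psi_0\le M$, we obtain $\Psi_i\le(3+4b(h+1))^iM$. Summing the first bound in (3) over $R$, with $i=L$, proves the lemma. ∎

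For the span, we define the **depth** $z$ of a call in the same way as its cost, except that each batch contributes the maximum over its trials. The span of a call is $O((z+1)\log n)$. A call can have $\Theta(\log n)$ batches, so multiplying over the levels would give a superpolynomial bound. We instead apply the cancellation to a higher moment.

**Lemma 5.** *There is a constant $C_1$ such that, for every integer $\nu\ge1$, the sum over all $R$ of $\mathbb E[z^\nu]$ for* SUPPORT$(R,L)$ *is at most $(C_1\nu)^{\nu(L+1)}M$.*

*Proof.* Let $A_i(S)$ be $\mathbb E[z^\nu]$ for ALIVE$(S,i)$, and put
$$\Theta_i=\sum_SA_i(S),\qquad V_i(R)=c(R)+\sum_{S\supset R}A_i(S).$$
One trial of SUPPORT$(R,i)$ has $\mathbb E[z^\nu]\le2^\nu V_i(R)/c(R)$.

Suppose $c(R)\ge K$, since otherwise the call has depth zero. Let $\phi=d_i(R)/c(R)$ and $y=\min\{t(R),1/\phi\}$. Let $\rho_j$ be the probability that batch $j$ runs. This requires both $t(R)\ge2^j$ and $\tau\ge2^j$. As $\mathbb E[\tau^2]\le2b^2/\phi^2$, Markov's inequality gives
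$$2^j\rho_j\le2b^2\min\{2^j,\ y^22^{-j}\}.$$
Summing two geometric series and using $1-2^{-1/\nu}\ge1/(2\nu)$, we get
$$\sum_j(2^j\rho_j)^{1/\nu}\le4\nu(2b^2y)^{1/\nu}.$$

Within a batch, the $\nu$-th power of the maximum is at most the sum of the $\nu$-th powers. The trials of a batch are independent of the event that it runs. Minkowski's inequality over the batches thus shows that SUPPORT$(R,i)$ satisfies
$$\mathbb E[z^\nu]\le2b^2(8\nu)^\nu\,\frac{y\,V_i(R)}{c(R)}\le2b^2(8\nu)^\nu\min\left\{\frac{\lambda+1}{K},\frac1{d_i(R)}\right\}V_i(R).\tag{4}$$

The depth of ALIVE is a sum of at most $h+3$ terms. Using the guard as in Lemma 4,
$$\Theta_{i+1}\le(h+3)^\nu\bigl(M+2\Theta_i+4b^2(8\nu)^\nu(M+h\Theta_i)\bigr).$$
Since $\Theta_0\le M$, we have $\Theta_i\le(C\nu)^{\nu i}M$ for a constant $C$. Summing (4) over $R$, with $i=L$, proves the lemma. ∎

**Theorem 1.** *Fix $r<s$ and $\epsilon>0$. There is a constant $C$ such that the following holds for all $(1+\epsilon)\binom sr\le\gamma\le n$ and integers $k_0\ge1$. Given the read-only representation of Section 3, the algorithm outputs values that w.h.p. satisfy*
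$$\kappa(R)\le\hat\kappa(R)\le\max\{\gamma\kappa(R),\,k_0-1\}$$
*for every $r$-clique $R$. In particular, $k_0=1$ gives a $\gamma$-approximation. The expected work and span are, respectively,*
$$\tilde O\left(n+m\alpha^{r-2}+\frac{m\alpha^{s-2}\,n^{C/\log\gamma}}{k_0}\right)\qquad\text{and}\qquad\tilde O\left(n^{C\log\log(2\gamma)/\log\gamma}\right).$$
*The working memory is $O(\log n)$ words sequentially, and $O(P\log^2n)$ words on $P$ processors.*

*Proof.* By Lemmas 2 and 3, Chernoff bounds, and a union bound, the following holds w.h.p. for all $R$ and $K$. Every threshold $K\le\kappa(R)$ is accepted, and every accepted threshold satisfies $(1+\eta)K<\gamma\kappa(R)$.

The second property gives the upper bound on $\hat\kappa(R)$. If $\kappa(R)\ge k_0$, some threshold satisfies $K\le\kappa(R)<(1+\eta)K$, and its acceptance gives the lower bound. If $\kappa(R)<k_0$, the lower bound holds because every output is at least $k_0-1$.

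The work consists of listing the $r$-cliques and of the costs in Lemma 4. We have $2^{O(L)}=n^{O(1/\log\gamma)}$, and the reciprocals of the thresholds sum to $O(1/k_0)$. This gives the work bound.

There are $O(\log^2n)$ top-level calls per $r$-clique, all made in parallel. By Jensen's inequality and Lemma 5, their maximum depth has expectation at most
$$(C_1\nu)^{L+1}\bigl(O(M\log^2n)\bigr)^{1/\nu}.$$
Taking $\nu=\lceil\log\gamma\rceil$ and using $M\le n^s$ gives the span bound.

Finally, the recursion has depth $O(L)$, and each frame holds one clique and $O(1)$ counters. With sequential loops, this is $O(\log n)$ words. Binary forking adds $O(\log n)$ frames per level, and the bound for $P$ processors follows from [6]. ∎

The algorithm can also serve as a filter for exact computation.

**Corollary 1.** *With $\gamma$ and $C$ as in Theorem 1, let $k\ge1$ be an integer, and let $N'$ be the number of $r$-cliques with core number at least $k/\gamma$. The $r$-cliques with core number at least $k$, and their exact core numbers, can be computed w.h.p. using $O(N'+\log n)$ words of working memory and $\tilde O(m\alpha^{s-2}(1+n^{C/\log\gamma}/k))$ expected time.*

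*Proof.* Run Theorem 1 with $k_0=k$, and store the set $Y=\{R:\hat\kappa(R)\ge k\}$ in a search tree. W.h.p., $Y$ contains every $R$ with $\kappa(R)\ge k$, and $|Y|\le N'$.

Peel $Y$ exactly with a heap, counting only the $s$-cliques whose $r$-subsets all lie in $Y$. The slots of each stored clique are scanned once to initialize its count and once when it is removed, for $\tilde O(M)$ time in total. Restricting to $Y$ cannot increase a core number. It preserves every core number that is at least $k$, because the corresponding supported family lies in $Y$. ∎

**Discussion.** For any $\delta>0$, a large enough constant $\gamma$ gives $O(m\alpha^{s-2}n^\delta)$ work and $O(n^\delta)$ span. For example, the $(3,4)$ decomposition of a dense graph can be approximated in $O(n^{4+\delta})$ work and $O(\log n)$ words, where the algorithms of [21, 22] use $\Theta(n^3)$ words. With $k_0=\lceil n^\delta\rceil$, the work drops to $\tilde O(m\alpha^{s-2})$. If $\gamma$ tends to infinity, however slowly, then the overhead and the span are both $n^{o(1)}$.

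At the other extreme, $\gamma=(1+\epsilon)h$ matches the approximation factor of [22] in polynomial work. For $k$-cores this factor is $2+\epsilon$. Achieving a constant factor below 2 is P-hard [1], so it is impossible in polylogarithmic space unless all of P has randomized polylogarithmic-space algorithms.

## 5 A Time–Space Lower Bound

We now show that the polynomial overhead is necessary in sublinear working memory. We model an algorithm with $\sigma$ bits of working memory as a distribution over deterministic layered branching programs with at most $2^\sigma$ states per layer. Each state reads one input word, and transitions may write outputs. We count only the reads. This model includes parallel algorithms that use $\sigma$ bits in total.

The hard instance hides a few low core numbers in a regular structure. Each is caused by a random tree whose leaves are difficult to find from its root. There are too many roots to remember, so the algorithm must keep searching for leaves.

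Fix a constant $\gamma\ge2$. Constants in this section may depend on $\gamma$, except in the final bounds on the exponent $\xi$. Set
$$w=s-r+1,\qquad D=2\lceil2\gamma\rceil+2w,\qquad\mu=\frac{D-2}{(D-1)(w-1)}.$$
Let $N$ be a multiple of $w^D$, let $\sigma\ge\log N$, and assume that $\Lambda=N/\sigma$ exceeds a sufficiently large constant. Set
$$\zeta=\frac{50\log D}{\log\Lambda},\qquad\ell=\left\lfloor\frac1{4\zeta}\right\rfloor,\qquad\pi=\Lambda^{-1/2}.$$
Then $D\ge12$, $\zeta\le1/8$, and $D^{2\ell}\le\Lambda^{1/100}$.

### 5.1 Hard Instances

We begin with a hypergraph, whose vertices and hyperedges we call **points** and **lines**.

**Lemma 6.** *There is a hypergraph with $N$ points, $w$ points on each line, and $D$ lines through each point, whose bipartite incidence graph $I$ has the following properties.*

1. *It has girth at least 8.*
2. *Every subgraph on $y\le N\Lambda^{-1/4}$ vertices has at most $(1+\zeta)y$ edges.*

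*Proof.* The grid $[w]^D$ with its axis-parallel lines has the required degrees, and its incidence graph has girth at least 8. Take a random lift of this incidence graph. That is, replace each vertex by $n_0=N/w^D$ copies, and each edge by an independent uniform perfect matching between the copies of its endpoints. This preserves degrees and cannot decrease the girth. Number the edges at each vertex as in the grid, using at most $D$ *ports*.

If property 2 fails, it fails for a connected subgraph on some number $y\ge8$ of vertices. That subgraph contains a spanning tree and $x=\lfloor\zeta y\rfloor+2\le y$ further edges. Describe it by a starting vertex, the ports of a tour around the tree, and one (vertex index, port) pair for each further edge. The number of descriptions is at most
$$O(n_0)\,D^{2y}\binom{yD}{x}\le O(n_0)(eD^3)^y.$$

Expose the tree, and then the further edges one at a time. Each further edge ends in the tree with conditional probability at most $y/(n_0-y)\le2y/n_0\le\Lambda^{-1/5}$. Since $x\ge\zeta y/2+3/2$ and $\Lambda^{\zeta/10}=D^5$, they all do so with probability at most $D^{-5y}(2y/n_0)^{3/2}$. The failure probability is therefore at most
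$$O(n_0)\sum_y(e/D^2)^y(2y/n_0)^{3/2}=O(n_0^{-1/2})<1.\qquad∎$$

**Planted Trees.** Fix the hypergraph of Lemma 6. A tree planted at a point $v$ is a random rooted tree of depth $\ell$ whose nodes are labeled by points. Every node has an *arrival line* through its point. The root has label $v$ and a fixed arrival line.

A node at depth below $\ell$ skips one of its $D-1$ other lines, chosen uniformly. On each of the remaining $D-2$ lines, it chooses one of the $w-1$ other points uniformly as a child, and that line becomes the arrival line of the child. All choices are independent, and labels may repeat.

Paths from the root are non-backtracking walks in $I$. Any given walk from $v$ with $2j$ edges occurs in the tree with probability at most $\mu^j$.

Make each point a **root** independently with probability $\pi$, and plant an independent tree at every root. Let $Z$ be the set of labels of all leaves. A line is **intact** if it misses $Z$.

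**The Graph.** We build $G$ from the points as follows.

- Add a clique $A$ of $r-1$ vertices, each adjacent to every point. Write $R_v=A\cup\{v\}$.
- For each pair $u<v$ of points on a line, add two private vertices $u'$ and $v'$. If the line is intact, add the edges $uv$ and $u'v'$. Otherwise add $uv'$ and $u'v$.
- For each line $e$ and each $r$-subset $R$ of $A\cup e$ that does not contain $A$, add a private *padding* clique $P_R$ of $D+s$ vertices, each adjacent to all of $R$.

Orient the edges by the following order: padding vertices, vertices $u'$, points, vertices $v'$, and then $A$. All out-degrees are $O(1)$, so $\alpha=O(1)$. The number of edges is $m=\Theta(N)$ and is determined by $N$.

No in-degree or out-degree depends on $Z$, so the array offsets are fixed. Every input word depends only on the membership in $Z$ of at most $Dw$ points, which are determined by the address of the word.

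**Lemma 7.** *Every root $v$ has $\kappa(R_v)\le2$. With probability at least $0.9$, at least $N/2$ points $v$ have $\kappa(R_v)\ge D/2>2\gamma$.*

*Proof.* No padding vertex is adjacent to all of $A$. The vertices $u'$ and $v'$ have degree one, so they lie in no member of a 3-supported family. By the girth bound, any $w$ pairwise adjacent points form an intact line. Thus, if $\kappa(R_v)\ge3$, then $v$ lies on three intact lines all of whose points $u$ have $\kappa(R_u)\ge3$.

Suppose a node of a planted tree at depth below $\ell$ has such a label $v$. One of these three lines is neither its arrival line nor its skipped line, so some child also has such a label. Starting from a root, we would reach a leaf that lies on an intact line. This contradiction proves the first claim.

For the second claim, $\mathbb E|Z|\le\pi ND^\ell$, so $|Z|\le N\Lambda^{-2/5}$ with probability at least $0.9$. Assume this event. Remove the points of $Z$. Then repeatedly remove any point for which more than $D/2$ of its lines contain a previously removed point. If $Z$ is empty, nothing is removed.

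Let $z=|Z|\ge1$, and suppose that at least $2z$ points are removed. Consider the first $2z$, together with the $g\le zD$ lines that contain at least two of them. These span at least $g+zD/2$ edges of $I$. Indeed, each line contributes one edge for its earliest point, and each of the last $z$ points contributes more than $D/2$ other edges. Lemma 6 applies to this subgraph and gives
$$g+zD/2\le(1+\zeta)(2z+g).$$
Hence $D/2\le2+\zeta(D+2)$, which is false for $D\ge12$ and $\zeta\le1/8$.

So a set $Y$ of at least $N/2$ points remains, and each lies on at least $D/2$ intact lines contained in $Y$. Take the cliques $R_v$ for $v\in Y$, together with all $r$-subsets of $R\cup P_R$ for every padded set $R$ that is a clique in $G$. This family is $D/2$-supported. Each $R_v$ is supported by the cliques $A\cup e$ for its lines $e\subseteq Y$. Each of the other members is supported by $\binom{D+s}{s-r}\ge D$ cliques inside its set $R\cup P_R$. ∎

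### 5.2 Analysis

For a set $Q$ of points, let $f_Q(v)$ be the probability that a tree planted at $v$ has a leaf in $Q$. The next lemma says that testing many potential roots at once requires proportionally many reads.

**Lemma 8.** *There is a constant $c_1>0$ with the following property. If $T$ is a set of at most $N\Lambda^{-2/5}$ points and $f_Q(v)>1/2$ for all $v\in T$, then $|Q|\ge c_1|T|\mu^{-\ell}$.*

*Proof.* Let $J$ be the subgraph of $I$ induced by the vertices within distance $2\ell$ of $T$. It has at most $2D^{2\ell}|T|\le N\Lambda^{-1/4}$ vertices.

By Lemma 6, every set $F$ of edges of $J$ touches at least $|F|/(1+\zeta)$ vertices. By the fractional form of Hall's theorem, each edge can distribute weight $1/(1+\zeta)$ between its endpoints so that no vertex receives more than 1. This is a fractional matching between the edges and the vertices of $J$, and so it is a convex combination of matchings. Draw one of these matchings, and direct each matched edge away from the vertex to which it is matched. We obtain a random digraph with out-degree at most one that contains each edge of $J$ with probability at least $1-\zeta$.

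Call a walk *retained* if all its edges are in the digraph. A walk in $J$ with $2\ell$ edges is retained with probability at least $1-2\ell\zeta\ge1/2$. So for each $v\in T$, with probability at least $1/4$ over the digraph and an independent tree at $v$, the tree contains a retained walk from its root to a leaf in $Q$. Fix a digraph for which these probabilities sum to at least $|T|/4$.

A retained non-backtracking walk takes some number $a\ge0$ of forward steps, followed only by backward steps. This is because a forward step directly after a backward step would reuse the same out-edge. Let $a_0$ be the least integer with $\mu^{a_0}\le1/8$. We consider two kinds of walks.

- *Walks with $a\ge2a_0$.* At most one walk from $v$ consists of $2a_0$ forward steps, and the tree contains it with probability at most $1/8$. These walks contribute at most $|T|/8$ to the sum.
- *Walks with $a<2a_0$.* Read such a walk from its endpoint in $Q$. Its first $2\ell-a$ steps are then forward and hence determined, and the rest can be chosen in at most $D^a$ ways. There are thus at most $D^{2a_0}|Q|$ such walks. Each contributes at most $\mu^\ell$.

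It follows that $|T|/8\le D^{2a_0}|Q|\mu^\ell$. ∎

**Theorem 2.** *Fix $r<s$ and a constant $\gamma\ge2$. There are constants $\alpha_0$, $\Lambda_0$, and $\xi>0$ such that the following holds for infinitely many $m$ and all $\log m\le\sigma\le m/\Lambda_0$. Suppose a randomized algorithm with read-only input and $\sigma$ bits of working memory outputs $\gamma$-approximations of all core numbers, with probability at least $2/3$, on every $m$-edge graph of arboricity at most $\alpha_0$. Then its worst-case expected work is*
$$\Omega\bigl(m\,(m/\sigma)^{\xi}\bigr).$$
*Moreover, $\xi=\Omega(1/\log\gamma)$ if $s\ge r+2$, and $\xi=\Omega(1/(\gamma\log\gamma))$ if $s=r+1$, where these two hidden constants depend only on $r$ and $s$.*

*Proof.* Use the distribution of Section 5.1. Let $t=\lceil8\sigma/\pi\rceil$, so that $t\le N\Lambda^{-2/5}$. Let $q=\lfloor c_1t\mu^{-\ell}/(2Dw)\rfloor$, so that $q=\Theta(t\mu^{-\ell})$.

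We first consider a deterministic procedure that makes at most $q$ reads and then may name $2t$ distinct points. We claim that it names $2t$ points, none of which is a root, with probability at most $e^{-4\sigma}$.

Give the procedure a stronger type of query. On querying a point, it learns every planted tree that has this point as a leaf, including the root of that tree. A read can be simulated by at most $Dw$ queries. Condition on a complete transcript, and let $Q$ be its set of queried points, so that $|Q|<c_1t\mu^{-\ell}$.

The transcript is an intersection of events that each concern one point $v$. Either $v$ is a revealed root with a specified tree, or $v$ has no planted tree with a leaf in $Q$. The choices at different points therefore remain independent. An unrevealed point $v$ is a root with conditional probability
$$\frac{\pi(1-f_Q(v))}{1-\pi f_Q(v)}.$$
By Lemma 8, at least $t$ of the named points have $f_Q(v)\le1/2$. Each of them, revealed or not, is a root with conditional probability at least $\pi/2$. So the probability that none is a root is at most $(1-\pi/2)^t\le e^{-4\sigma}$, as claimed.

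Now let $W$ be the worst-case expected work of the algorithm. Stop it after $10W$ reads. By Markov's inequality it still succeeds with probability at least $1/2$, so some deterministic program in its support succeeds with probability at least $1/2$ on our distribution. Say that this program *reports* $v$ if it outputs $\hat\kappa(R_v)>2\gamma$. By Lemma 7, with probability at least $0.4$ it reports at least $N/2$ points and no root.

Divide the program into blocks of $q$ layers. If there are at most $N/(4t)$ blocks, then on this event some block reports $2t$ distinct points and no root. Apply the claim to each block and each of its at most $2^\sigma$ starting states. By a union bound, the event has probability at most
$$N2^\sigma e^{-4\sigma}\le(4e^{-4})^\sigma<0.4,$$
which is a contradiction. There are thus more than $N/(4t)$ blocks, and
$$W=\Omega(Nq/t)=\Omega(N\mu^{-\ell})=\Omega(N\Lambda^\xi),\qquad\text{where }\xi=\frac{\log(1/\mu)}{200\log D}.$$
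If $s\ge r+2$, then $\mu\le1/2$. If $s=r+1$, then $\log(1/\mu)\ge1/D$. The theorem follows from $D=\Theta(\gamma)$ and $m=\Theta(N)$. ∎

**Discussion.** On these graphs, exact peeling takes $\tilde O(m)$ time with linear memory. Theorem 2 shows that with $m^{1-\Omega(1)}$ bits, no constant approximation factor allows near-linear time, even for $k$-cores.

For $s\ge r+2$ and constant $\gamma\ge2h$, Theorems 1 and 2 together determine the optimal work on graphs of bounded arboricity to be $m^{1+\Theta(1/\log\gamma)}$. This holds for every memory bound from a sufficiently large multiple of $\log^2m$ bits up to $m^{0.99}$ bits. Additional memory in this range improves the exponent of the overhead by at most a constant factor. Theorem 2 does not apply to algorithms that may use $\Theta(m)$ words of working memory.

## 6 Conclusion

We have shown that constant-factor approximations of all $(r,s)$ core numbers can be computed with polylogarithmic working memory per processor, within an $n^\delta$ factor of the clique-listing bound, and with $O(n^\delta)$ span. We have also shown that a polynomial overhead is unavoidable with $m^{1-\Omega(1)}$ bits of working memory, and have determined its exponent up to a constant factor for $s\ge r+2$. It remains open to determine the exponent for $s=r+1$, and to decide whether $O(m)$ words of working memory suffice to remove the overhead for $r\ge3$.
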